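\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\PP}{\mathbb P}
\newcommand{\Op}{O_\prec}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Rightmost eigenvalue of chiral Gaussian matrices]{\bf Polynomial-rate
approximation and sharp Berry--Esseen bounds for the rightmost eigenvalue of
real, complex and quaternion chiral Gaussian matrices in the Gumbel regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the chiral non-Hermitian Gaussian Dirac matrix with real, complex or
quaternion blocks of size $(n+v)\times n$ and non-Hermiticity parameter
$\tau\in[0,1)$. The parameters $v$ and $\tau$ may depend on $n$, subject to
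$n(1-\tau)^3\to\infty$. We approximate the distribution function of the largest
real part of the eigenvalues by an explicit $n$-dependent function, with uniform
error at most $s_n^{-1/4}(\log s_n)^C$, where $s_n\asymp n(1-\tau)^3$ is explicit.
For complex entries the error is
\[
\frac{\sqrt\pi}{2^{1/4}e^2}\,\frac{(\log s_n)^{3/4}}{s_n^{1/4}}\,(1+o(1)).
\]
As a consequence, the sharp Berry--Esseen bound of Ma and Meng, proved for complex
entries at $\tau=0$, holds throughout this regime in all three symmetry classes.
We also find the smallest Kolmogorov distance to the Gumbel law over all affine
normalizations. For real entries, the rightmost eigenvalue is real with
probability asymptotic to $\sqrt{\pi/2}\,(\log s_n/(8s_n))^{1/8}$.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60G55.

\section{Introduction}

The outermost eigenvalues of a strongly non-Hermitian random matrix lie far from
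one another, and they obey the laws of classical extreme value theory. For Ginibre
matrices, Gumbel limits were proved for the spectral radius in \cite{Rider,RS} and
for the largest real part in \cite{Bender,CESX}. They were extended to complex
i.i.d.\ matrices in \cite{CEX}.

The convergence is slow, and a series of recent papers determines its exact speed.
Hu and Ma \cite{HM} treated real and complex Ginibre matrices. Ma and Meng treated
products of complex Ginibre matrices \cite{MM2} and determinantal Coulomb gases in
a fixed radial potential \cite{MM3}. In the last case they obtained the rate
$25\log\log n/(4e\log n)$ for the largest real part.

We consider the chiral model of QCD at finite chemical potential, which comes in
a complex \cite{Osborn}, a quaternion \cite{A05} and a real \cite{APS} version.
For integers $n\ge1$ and $v\ge0$, take independent centered Gaussian matrices
$P,Q$ of size $(n+v)\times n$ with $\mathbb E|P_{ij}|^2=\mathbb E|Q_{ij}|^2=1/(2n)$.
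Their entries are i.i.d.\ real if $\beta=1$ and i.i.d.\ circular complex if
$\beta=2$. If $\beta=4$, then $n$ and $v$ are even, and $P,Q$ consist of
independent blocks
$\left(\begin{smallmatrix}p&q\\-\bar q&\bar p\end{smallmatrix}\right)$ with $p,q$
independent and circular. For $\tau\in[0,1)$ put
\[
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix},\qquad
\Phi=\sqrt{1+\tau}\,P+\sqrt{1-\tau}\,Q,\quad
\Psi=\sqrt{1+\tau}\,P-\sqrt{1-\tau}\,Q .
\]
Apart from $v$ zeros, the eigenvalues of $\mathcal D$ are
$\pm\sigma_1,\dots,\pm\sigma_n$, where $\Re\sigma_j\ge0$.

For $\beta=2$ and fixed $v$, Akemann and Bender \cite{AB} showed that
$\max_j\Re\sigma_j$ has a Gumbel limit when $n(1-\tau)^3\to\infty$. They found a
different limit when $n(1-\tau)^3$ converges. For $\beta=2$ and $\tau=0$, the
spectral radius is studied in \cite{CJQ,MW}. The work closest to ours is that of
Ma and Meng \cite{MM1}. For $\beta=2$, $\tau=0$ and arbitrary $v$, they proved
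the sharp Berry--Esseen bound \eqref{BE} below.

We strengthen their theorem in three ways. We determine the law up to a
polynomially small error, we allow every $\tau$ with $n(1-\tau)^3\to\infty$, and
we include real and quaternion entries. For these two classes we are not aware of
an earlier proof even of the Gumbel limit.

Write $\eta=1-\tau^2$ and
\begin{gather*}
a=\sqrt{n(n+v)},\qquad b=\tau(2n+v)+(1+\tau^2)a,\\
\lambda=\sqrt{\eta\big((1+\tau^2)(2n+v)+4\tau a\big)},\qquad
s_n=\frac1{\lambda^2}\Big(\frac{1+\tau^2}{a\eta^2}-\frac1{2b}\Big)^{-2}.
\end{gather*}
Then $s_n\asymp n(1-\tau)^3$ uniformly in $v$, and $s_n=4n(n+v)/(2n+v)$ at
$\tau=0$. Define
\[
U_n=\frac{2b}{\lambda}\Big(\sqrt{\frac nb}\,\max_{j\le n}\Re\sigma_j-1\Big),\qquad
\Lambda(u)=\frac{8s_n^{1/4}}{3\pi^{3/2}}\int_0^\infty r^{3/2}e^{-2(u+r)^2}\,dr,
\]
and
\[
\Lambda_1(u)=\tfrac12\Lambda(u)+\tfrac14\erfc(u),\qquad
\Lambda_2(u)=\Lambda(u),\qquad \Lambda_4(u)=\tfrac12\Lambda(u).
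\]
In all our results, $v\ge0$ and $\tau\in[0,1)$ may depend on $n$ in any way such
that
\begin{equation}\label{H}
n(1-\tau)^3\to\infty .
\end{equation}

\begin{thm}\label{main}
Let $\beta\in\{1,2,4\}$ and assume \eqref{H}. There is an absolute constant $C$
such that, for large $n$,
\begin{equation}\label{poly}
\sup_{u\in\mathbb R}\big|\PP(U_n\le u)-e^{-\Lambda_\beta(u)}\big|
\le s_n^{-1/4}(\log s_n)^C .
\end{equation}
For $\beta=2$ the left side of \eqref{poly} equals
\[
\frac{\sqrt\pi}{2^{1/4}e^2}\,\frac{(\log s_n)^{3/4}}{s_n^{1/4}}\,(1+o(1)).
\]
\end{thm}

All logarithmic corrections to the Gumbel law are therefore contained in the
single integral $\Lambda$. To state two consequences, let $d_2=1$, $d_1=d_4=2$ and
\begin{gather*}
X_n=\sqrt{2\log s_n}\,U_n-\gamma_n,\\
\gamma_n=\tfrac12\log s_n-\tfrac54\log\log s_n-\log(2^{1/4}\pi d_\beta).
\end{gather*}

\begin{thm}\label{gumbel}
Let $\beta\in\{1,2,4\}$ and assume \eqref{H}. Then
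\begin{equation}\label{BE}
\sup_{t\in\mathbb R}\big|\PP(X_n\le t)-e^{-e^{-t}}\big|
=\frac{25(\log\log s_n)^2}{16e\log s_n}(1+o(1)).
\end{equation}
Moreover,
\begin{equation}\label{best}
\inf_{p>0,\,q\in\mathbb R}\ \sup_{t\in\mathbb R}
\big|\PP(pU_n+q\le t)-e^{-e^{-t}}\big|=\frac{\kappa+o(1)}{\log s_n},
\end{equation}
where $\kappa=\min_{p,q\in\mathbb R}\sup_t|t^2-pt-q|\,e^{-t-e^{-t}}>0$.
\end{thm}

\begin{thm}\label{real}
Let $\beta=1$ and assume \eqref{H}. The probability that $\max_j\Re\sigma_j$ is
attained at a real eigenvalue of $\mathcal D$ is
\[
\sqrt{\frac\pi2}\,\Big(\frac{\log s_n}{8s_n}\Big)^{1/8}(1+o(1)).
\]
\end{thm}

\begin{rmk}
For $\beta=2$ and $\tau=0$, \eqref{BE} is Theorem 1 of \cite{MM1}. By
\eqref{best}, no centering and scaling gives a polynomial rate towards the Gumbel
law itself. For $\beta=1,4$ we prove only the upper bound \eqref{poly} at the
scale $s_n^{-1/4}$, without an exact constant.
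\end{rmk}

As in \cite{Bender,CESX,HM,MM1}, we express a gap probability as a determinant
and control it by a trace and a Hilbert--Schmidt norm. The main work is to
estimate the kernels with polynomial accuracy, uniformly in $v$ and $\tau$. For
this we treat the degree of the orthogonal polynomials as a continuous variable,
and expand around the degree whose limiting ellipse \cite{ABK} passes through the
given point. The picture of planar orthogonal polynomials as Gaussian ridges along
a growing family of droplets is known for fixed smooth potentials; see Hedenmalm
and Wennman \cite{HW}. Local edge limits for $\beta=2,4$ are in \cite{BN}, and the
non-chiral elliptic ensembles with $\beta=1,4$ are studied in \cite{AP}. The term
$\frac14\erfc$ is the known right tail of the largest real eigenvalue of a real
Ginibre matrix \cite{PTZ}. Statement \eqref{best} is modeled on Hall's theorem for
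normal extremes \cite{Hall}.

Section 2 recalls the exact formulas and estimates the kernels. The theorems are
proved in Section 3, and three technical lemmas in Section 4.

We write $s=s_n$ and $L=\log s$, and we take $s$ larger than an absolute constant.
The constants $c,C>0$ do not depend on $n,v,\tau$.
\begin{itemize}
\item[-] $f\lesssim g$ and $f=O(g)$ mean $|f|\le Cg$, and $f\asymp g$ means
$f\lesssim g\lesssim f$.
\item[-] $f\prec g$ and $f=\Op(g)$ mean $|f|\le CL^Cg$.
\item[-] $\jb y=1+|y|$.
\end{itemize}

\section{Preliminaries}

We work with the eigenvalues $w_j=n\sigma_j^2$ of $n\Psi^*\Phi$. The variables $w$
and $z$ are always related by
\[
w=b+\lambda z,\qquad z=x+iy .
\]
Thus, for $u\ge1$, the event $\{U_n\le u\}$ says that no $z_j$ lies in
\[
A(u)=\Big\{z:\ \frac{2b}\lambda\big(\Re\sqrt{w/b}-1\big)>u\Big\}.
\]
Put $\ell=a\eta/\lambda$ and $R=a\eta^2/(1+\tau^2)$. We have
$s^{-1/2}=\lambda(1/R-1/(2b))$, $b\ge R$ and $\lambda^2\asymp\eta(n+v)$. Hence
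\begin{equation}\label{orders}
\ell^2\asymp n\eta,\qquad \sqrt s\asymp\frac R\lambda\asymp\ell\eta,\qquad
\frac\ell n\asymp\frac\lambda a\asymp\frac{\eta^2}{\sqrt s},\qquad
\frac\lambda b\lesssim\frac1{\sqrt s}.
\end{equation}
For real $k>0$ let $a_k=\sqrt{k(k+v)}$ and $b_k=\tau(2k+v)+(1+\tau^2)a_k$.

\subsection{Exact formulas}
Let
\[
\omega(w)=\frac2{\pi\eta}|w|^vK_v\Big(\frac{2|w|}\eta\Big)e^{2\tau\Re w/\eta},
\qquad p_k(w)=k!\,[r^k]\,e^{wr}(1-\tau r)^{k+v}.
\]
Here $[r^k]$ extracts a Taylor coefficient, so that
$p_k(w)=(-\tau)^kk!L_k^{v}(w/\tau)$ is a monic Laguerre polynomial for $\tau>0$.
By \cite{Osborn,A05,AB}, the functions
\[
\phi_k(z)=\lambda\,p_k(w)\sqrt{\frac{\omega(w)}{k!\,(k+v)!}}
\]
are orthonormal in $L^2(\mathbb C,d^2z)$. They satisfy
$\phi_k(\bar z)=\overline{\phi_k(z)}$ and, with $a_0=0$,
\begin{equation}\label{rec}
w\phi_k=a_{k+1}\phi_{k+1}+\tau(2k+v+1)\phi_k+\tau^2a_k\phi_{k-1}.
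\end{equation}
We use the following known descriptions of the $w_j$, written in our units.

\emph{Complex entries} \cite{Osborn}. The joint density is proportional to
$\prod_{j<k}|w_j-w_k|^2\prod_j\omega(w_j)$.

\emph{Quaternion entries} \cite{A05}. There are $n/2$ conjugate pairs. Their
representatives have joint density proportional to
\[
\prod_{j<k}|w_j-w_k|^2|w_j-\bar w_k|^2\prod_j|w_j-\bar w_j|^2\omega(w_j).
\]

\emph{Real entries} (\cite[(2.12)--(2.20)]{APS}, and \cite[(3.12), (4.9)]{AKP} for
odd $n$). Put
\begin{align*}
\omega_r(w)&=(2\pi\eta)^{-1/2}|w|^{v/2}K_{v/2}(|w|/\eta)\,e^{\tau w/\eta},
\qquad w\in\mathbb R,\\
\omega_c(w)&=\frac{|w|^ve^{2\tau\Re w/\eta}}{2\pi\eta}\int_0^\infty
e^{-\frac{2t\Re(w^2)}{\eta^2}-\frac1{4t}}K_{v/2}\Big(\frac{2t|w|^2}{\eta^2}\Big)
\erfc\Big(\frac{2\sqrt t\,|\Im w|}\eta\Big)\frac{dt}t,
\end{align*}
and define the skew form
\begin{align*}
\{f_1,f_2\}={}&\iint_{\mathbb R^2}\sgn(w'-w)f_1(w)f_2(w')\omega_r(w)\omega_r(w')\,dw\,dw'\\
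&+i\int_{\mathbb C}\sgn(\Im w)f_1(w)f_2(\bar w)\omega_c(w)\,d^2w .
\end{align*}
For even $n$ and bounded $f$, the mean $\mathbb E\prod_jf(w_j)$ is a constant times
the Pfaffian of $(\{fp_j,fp_k\})_{0\le j,k<n}$. For odd $n$ the same is true after
bordering this skew matrix with the column $(\int fp_j\omega_r)_j$. For every even
$N$, the inverse of $(\{p_j,p_k\})_{0\le j,k<N}$ is the skew tridiagonal matrix
whose $(k+1,k)$ entry is $1/(k!(k+v)!)$.

These formulas will lead to the three sums
\begin{align*}
S_2(z,z')&=\sum_{k=0}^{n-1}\phi_k(z)\phi_k(z'),\qquad
S_1(z,z')=\sum_{k=0}^{n-2}\big(1-\tau^{2(n-1-k)}\big)\phi_k(z)\phi_k(z'),\\
S_4(z,z')&=\frac1\ell\sum_{\substack{0\le j<k<n\\ j\text{ even},\ k\text{ odd}}}
c_{jk}\big(\phi_k(z)\phi_j(z')-\phi_j(z)\phi_k(z')\big),
\end{align*}
where $c_{jk}=a\,(a_{j+2}a_{j+4}\cdots a_{k-1})/(a_{j+1}a_{j+3}\cdots a_k)$. Since
$a_k$ increases and $a_k/k$ does not,
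\begin{equation}\label{cjk}
1\le a/a_k\le c_{jk}\le a/a_{j+1}\le n/(j+1).
\end{equation}

\subsection{Three technical lemmas}
Let $E_k$ be the ellipse traced by
\begin{equation}\label{jouk}
w=\tau(2k+v)+a_k(\zeta+\tau^2/\zeta)
\end{equation}
for $|\zeta|=1$. Its support function in direction $\alpha$ is
$\tau(2k+v)\cos\alpha+a_k(4\tau^2\cos^2\alpha+\eta^2)^{1/2}$. Since $a_k'\ge1$, this
increases strictly to infinity with $k$. So every $w\ne\tau v$ lies on exactly one
ellipse $E_\nu$, and $\nu$ is continuous in $w$. We measure the distance from the
spectral edge $E_n$ by
\[
h=h(z)=\frac{\nu-n}{2\ell}.
\]
Set $A=A(1)$, $B=\{z\in A:h\le L\}$ and
\[
\tilde h=x+\frac{\lambda y^2}{2R},\qquad
D(u)=\Big\{z:\ \tilde h>u+\frac{y^2}{2\sqrt s}\Big\}.
\]
The next three lemmas are proved in Section 4.

\begin{lem}\label{geo}
\begin{itemize}
\item[(1)] If $u\ge1$, then $h>u$ on $A(u)$. On $A$ we have
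$b\le|w|\le b+\lambda h$, $|x|\le h$ and $y^2\lesssim h\sqrt s+h^2$.
\item[(2)] There is $0<\varepsilon\prec s^{-1/2}$ such that
$|h-\tilde h|\le\varepsilon$ on $B$ and, for $2\le u\le\sqrt L$,
\[
D(u+\varepsilon)\cap\{\tilde h\le L/2\}\subset A(u)\cap B\subset D(u-\varepsilon).
\]
\end{itemize}
\end{lem}

In particular $x\prec1$ and $y\prec s^{1/4}$ on $B$. Write $t_k=(n-k)/\ell$.

\begin{lem}\label{wave}
\begin{itemize}
\item[(1)] For $z\in A$ and $0\le k\le n$,
\[
\frac n{k+1}\sqrt\ell\,|\phi_k(z)|\lesssim\exp\big(-c\min(h^2,h\sqrt s)-ct_k\big).
\]
\item[(2)] For $z\in B$ and $0\le t_k\le L^2$, we have
$\sqrt\ell\,\phi_k(z)=F_z(t_k)(1+\Op(s^{-1/2}))$, where
\[
F_z(t)=(\pi\sqrt{2\pi})^{-1/2}\exp\big(-(h+t/2)^2-iyt+i\varpi_z(t)\big).
\]
Here $\varpi_z$ is a real polynomial of degree at most two whose nonconstant
coefficients are $\Op(s^{-1/4})$, and $\varpi_{\bar z}=-\varpi_z$.
\end{itemize}
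\end{lem}

For real entries we also need
\[
\theta(z)=\frac{2|\Im w|\,\omega_c(w)}{\eta\,\omega(w)},\qquad
\vartheta(x)=\omega_r(w)\sqrt{\frac{\lambda}{\eta\,\omega(w)}},\qquad
m_k=\int_{\mathbb R}\phi_k\vartheta\,dx .
\]

\begin{lem}\label{weights}
\begin{itemize}
\item[(1)] On $A$ we have $0\le\theta\le1$ and $\theta\lesssim|y|$, and on $B$ we
have $1-\theta\lesssim\jb y^{-2}$. Also $\vartheta\lesssim1$ on $A\cap\mathbb R$,
and $\vartheta=(\pi/8)^{1/4}+\Op(s^{-1/2})$ on $B\cap\mathbb R$.
\item[(2)] We have $m_k=0$ for odd $k$, and $a_{k+1}m_{k+1}=a_km_{k-1}$ for
$k\ge1$. For the even $k\in\{n-2,n-1\}$, $m_k=\ell^{-1/2}(1+O(1/n))$.
\end{itemize}
\end{lem}

\subsection{The kernels}
For a small absolute constant $c_0>0$ put
\[
g=g(z)=e^{-h^2}+e^{-c_0L(L+h)},\qquad \rho(h)=\frac1{2\pi}\erfc(\sqrt2\,h).
\]
Primes on $x,y,h,g$ refer to a second point $z'$. Lemma \ref{wave} gives
\begin{equation}\label{env}
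\frac n{k+1}\sqrt\ell\,|\phi_k(z)|\lesssim g\,e^{-ct_k},\qquad z\in A,\quad 0\le k\le n.
\end{equation}
If $z\notin B$ or $t_k>L^2$, then $\min(h^2,h\sqrt s)+t_k\ge L(L+h)/2$. Since
$|z|\lesssim\sqrt s+h$, in that case \eqref{env} holds with an extra factor
$(s+|z|)^{-4}$ on the right.

\begin{lem}\label{ker}
Let $z,z'\in A$.
\begin{itemize}
\item[(1)] For $\beta=1,2$,
\[
S_\beta(z,z')\prec\frac{gg'}{\jb{y+y'}},\qquad
S_\beta(z,\bar z)=\rho(h)+\Op(s^{-1/2}g^2).
\]
\item[(2)] For even $n$, we have
$(\bar z-z)S_4(z,\bar z)=\rho(h)+\Op(g^2/\jb y)$ and
\[
\jb y\jb{y'}|S_4(z,z')|^2\prec(gg')^2
\Big(\frac1{\jb{y+y'}}+\frac1{\jb y}+\frac1{\jb{y'}}\Big).
\]
\item[(3)] If $z,z'\in B$, then
\[
|S_2(z,\bar z')|=\frac{e^{-h^2-h'^2}\,(1+O(h^{-2}))}{\pi\sqrt{2\pi}\,|h+h'+i(y-y')|}
+\Op(s^{-1/4}gg').
\]
\end{itemize}
\end{lem}

\begin{proof}
Suppose first that one of the points is outside $B$. By \eqref{cjk} and the
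improved form of \eqref{env}, the three sums are $O(gg'(s+|z|+|z'|)^{-4})$. So is
$\rho(h)$ when $z'=\bar z$, and the claims follow.

Now let $z,z'\in B$. By Lemma \ref{wave}(2), \eqref{cjk} and \eqref{env}, we may
replace $\sqrt\ell\phi_k(z)$ by $F_z(t_k)$, replace $c_{jk}$ by $1$, and extend the
sums to negative indices. The total cost is $\Op(s^{-1/2}gg')$. Write
$F_z=e^{-iyt}f_z$. Then $f_z$ and its first two derivatives are $\Op(ge^{-t})$ for
$t\ge0$.

Comparing a Riemann sum of mesh $1/\ell\lesssim s^{-1/2}$ with its integral gives
\begin{equation}\label{S2}
S_2(z,z')=\int_0^\infty F_zF_{z'}\,dt+\Op\big(\jb{y+y'}s^{-1/2}gg'\big).
\end{equation}
Integration by parts shows that the integral is $\Op(gg'/\jb{y+y'})$. The error
term obeys the same bound, because $\jb{y+y'}^2\prec\sqrt s$. Further,
$\int_0^\infty|F_z|^2dt=\rho(h)$, and \eqref{env} gives
$S_1-S_2\lesssim gg'/(\ell\eta)\asymp s^{-1/2}gg'$. This proves (1).

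For (3), use \eqref{S2} at $(z,\bar z')$ and drop the nonconstant parts of
$\varpi_z,\varpi_{z'}$, at cost $\Op(s^{-1/4}gg')$. With $p=h+h'+i(y-y')$, the
remaining integral is
\[
\int_0^\infty e^{-pt-t^2/2}dt=\frac1p\Big(1-\int_0^\infty te^{-pt-t^2/2}dt\Big)
=\frac{1+O(h^{-2})}p .
\]

For (2), observe that the $t_k$ with $k<n$ odd are the midpoints of a grid of mesh
$2/\ell$ on $[0,\infty)$. Likewise the $t_j$ with $j<k$ even are the midpoints of
such a grid on $[t_k,\infty)$. The error of the midpoint rule is $O(\ell^{-2})$
times the $L^1$ norm of the second derivative. Two derivatives cost a factor
$\Op(\sqrt s)$ here. Applying the rule twice, we get
\begin{gather*}
S_4(z,z')=\tfrac14\big(Y(z,z')-Y(z',z)\big)+\Op(s^{-1/2}gg'),\\
Y(z,z')=\iint_{0<t<t'}F_z(t)F_{z'}(t')\,dt\,dt' .
\end{gather*}
Let $M_-\le M_+$ be the numbers $\jb y,\jb{y'}$ in increasing order. Note that
$s^{-1/2}\prec M_+^{-2}$. The integral of $F_z$ over any subinterval of
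$[0,\infty)$ is $\Op(g/\jb y)$. Integrating first in the variable that oscillates
faster therefore gives
\begin{equation}\label{S4a}
S_4(z,z')\prec gg'/M_+ .
\end{equation}
For $|y|\ge1$, two integrations by parts give
$\int_t^\infty F_z=F_z(t)/(iy)+\Op(g/y^2)$. So, for $|y|,|y'|\ge1$,
\begin{equation}\label{S4b}
S_4(z,z')=\frac1{4i}\Big(\frac1{y'}-\frac1y\Big)\int_0^\infty F_zF_{z'}\,dt
+\Op(gg'/M_-^2).
\end{equation}
Hence $S_4\prec gg'M_-^{-1}(\jb{y+y'}^{-1}+M_-^{-1})$, and by \eqref{S4a} this also
holds when $M_-\le2$. Multiplying this bound by \eqref{S4a} proves the second claim
in (2). The first claim is \eqref{S4b} with $z'=\bar z$ if $|y|\ge1$, and it follows
from \eqref{S4a} and $\rho(h)\lesssim g^2$ if $|y|<1$.
\end{proof}

We now integrate these estimates. By Watson's lemma, as $u\to\infty$,
\begin{equation}\label{Lam}
\Lambda(u)=\frac{s^{1/4}e^{-2u^2}}{16\pi u^{5/2}}
\Big(1-\frac{35}{32u^2}+O(u^{-4})\Big),\qquad
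-\frac{\Lambda'(u)}{\Lambda(u)}=4u+O(u^{-1}).
\end{equation}
Put $u_-=(L/8-2\log L)^{1/2}$, $u_+=\sqrt L$ and $I(u)=A(u)\cap\mathbb R$. Then
\begin{equation}\label{ends}
\Lambda(u_-)\asymp L^{11/4},\qquad \erfc(u_-)\prec s^{-1/8},\qquad
\Lambda_\beta(u_+)\lesssim s^{-1}.
\end{equation}

\begin{lem}\label{ints}
The following hold uniformly for $u\in[u_-,u_+]$.
\begin{itemize}
\item[(1)] We have
\begin{gather*}
\int_{A(u)}g^2\prec1,\qquad \int_{I(u)}g\prec s^{-1/8},\\
\int_{I(u)}g^2+\int_{A(u)}\frac{g^2}{\jb y}
+\iint_{A(u)^2}\frac{(gg')^2}{\jb{y+y'}}\prec s^{-1/4}.
\end{gather*}
These bounds remain true if $g$ is multiplied by a fixed power of $h$.
\item[(2)] $\int_{A(u)}\rho(h)\,d^2z=\Lambda(u)+\Op(s^{-1/2})$.
\item[(3)] $\iint_{A(u)^2}|S_2(z,\bar z')|^2
=(2\sqrt\pi+o(1))\,u^{3/2}s^{-1/4}\Lambda(u)^2+\Op(s^{-3/8})$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma \ref{geo}(1) and the decay of $g$, points outside $B$ contribute
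$O(e^{-cL^2})$ to each integral. On $A(u)\cap B$ we have $g^2\prec s^{-1/4}$,
$x\prec1$ and $y\prec s^{1/4}$. This gives (1).

The map $(x,y)\mapsto(\tilde h,y)$ preserves area. Therefore
\[
\int_{D(u)}\rho(\tilde h)\,d^2z
=2\sqrt2\,s^{1/4}\int_0^\infty\sqrt r\,\rho(u+r)\,dr=\Lambda(u),
\]
where the last step is an integration by parts. On $B$ we have
$\rho(h)=\rho(\tilde h)(1+\Op(s^{-1/2}))$. So (2) follows from Lemma \ref{geo}(2),
\eqref{Lam} and \eqref{ends}.

By (1), the two terms in Lemma \ref{ker}(3) have $L^2$ norms $\Op(s^{-1/8})$ and
$\Op(s^{-1/4})$ on $(A(u)\cap B)^2$. Up to $\Op(s^{-3/8})$ we may thus keep only the
first. By Lemma \ref{geo}(2), it remains to evaluate
\begin{equation}\label{HSint}
\frac1{2\pi^3}\iint_{D(u)^2}
\frac{e^{-2\tilde h^2-2\tilde h'^2}}{(\tilde h+\tilde h')^2+(y-y')^2}\,d^2z\,d^2z' .
\end{equation}
Substitute
\[
y=\frac{s^{1/4}p}{\sqrt{2u}},\quad y'=y+2uq,\quad
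\tilde h=u+\frac{y^2}{2\sqrt s}+\frac r{4u},\quad
\tilde h'=u+\frac{y'^2}{2\sqrt s}+\frac{r'}{4u}.
\]
Then \eqref{HSint} is $s^{1/4}e^{-4u^2}/(64\sqrt2\,\pi^3u^{7/2})$ times an integral
over $p,q\in\mathbb R$ and $r,r'>0$. The new integrand is at most
$e^{-p^2-r-r'}/(1+q^2)$, and it tends to $e^{-2p^2-r-r'}/(1+q^2)$. By dominated
convergence, \eqref{HSint} is asymptotic to
$s^{1/4}e^{-4u^2}/(128\pi^{3/2}u^{7/2})$. This is unaffected by the shifts
$u\pm\varepsilon$ and by the restriction $\tilde h,\tilde h'\le L/2$. Comparison with
\eqref{Lam} gives (3).
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{main}}
By \eqref{ends} and monotonicity, it suffices to consider $u\in[u_-,u_+]$. If $T$ is
a finite-rank operator with Hilbert--Schmidt norm $\|T\|_2\le1/2$, then
$|\Tr T^k|\le\|T\|_2^k$ for $k\ge2$. Hence
\begin{equation}\label{det}
\det(1-T)=\exp\big(-\Tr T-\tfrac12\Tr T^2+O(\|T\|_2^3)\big).
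\end{equation}
Let $J_N$ be the skew tridiagonal matrix indexed by $0,\dots,N-1$ whose $(k,k-1)$
entry is $\eta a_k/\lambda=\ell a_k/a$.

\medskip\noindent\emph{Complex entries.}
The $z_j$ form a determinantal process with kernel $S_2(z,\bar z')$. So
$\PP(U_n\le u)=\det(1-T)$, where $T$ is the self-adjoint operator on $L^2(A(u))$
with this kernel. Lemmas \ref{ker} and \ref{ints} give
$\Tr T=\Lambda(u)+\Op(s^{-1/2})$, and Lemma \ref{ints}(3) evaluates
$\Tr T^2=\|T\|_2^2\prec s^{-1/4}$. By \eqref{det},
\[
\PP(U_n\le u)-e^{-\Lambda(u)}
=-(\sqrt\pi+o(1))\frac{u^{3/2}}{s^{1/4}}\Lambda(u)^2e^{-\Lambda(u)}+\Op(s^{-3/8}).
\]
At $u=u_\pm$ this is $\Op(s^{-3/8})$, and by monotonicity the same bound holds
outside $[u_-,u_+]$. The factor $\Lambda^2e^{-\Lambda}$ attains its maximum
$4e^{-2}$ at a point $u\sim\sqrt{L/8}$. It tends to zero uniformly where
$u/\sqrt{L/8}$ stays away from $1$. The supremum is therefore asymptotic to
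$4e^{-2}\sqrt\pi\,(L/8)^{3/4}s^{-1/4}$, which is the stated value.

\medskip\noindent\emph{Quaternion entries.}
For $0\le j,k<n$, let $\mathcal A_{jk}$ and $\mathcal C_{jk}$ be the integrals of
$(z-\bar z)\phi_j(z)\phi_k(\bar z)$ over $\mathbb C$ and over $A(u)$. De Bruijn's
formula gives
\[
\PP(U_n\le u)^2=\det(1-\mathcal A^{-1}\mathcal C).
\]
As in \cite{AEP}, orthonormality and \eqref{rec} determine $\mathcal A$: it equals
$-J_n$. Solving the tridiagonal system gives $(\mathcal A^{-1})_{kj}=c_{jk}/\ell$
for even $j$ and odd $k>j$, while all other entries below the diagonal vanish. Thus
$\sum_{j,k}\phi_k(z)(\mathcal A^{-1})_{kj}\phi_j(z')=S_4(z,z')$. The determinant
therefore equals $\det(1-T)$ on $L^2(A(u))$, where
\[
T(z,z')=2i\sgn(y)\,|yy'|^{1/2}S_4(\bar z,z').
\]
The set $A(u)$ is invariant under conjugation. So Lemmas \ref{ker}(2) and
\ref{ints} give $\|T\|_2^2\prec s^{-1/4}$ and
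\[
\Tr T=\int_{A(u)}(\bar z-z)S_4(z,\bar z)\,d^2z=\Lambda(u)+\Op(s^{-1/4}).
\]
Now \eqref{det} yields \eqref{poly}.

\medskip\noindent\emph{Real entries.}
Define $U^c$ and $U^r$ like $U_n$, using only the non-real and only the real $w_j$
respectively, with $\max\emptyset=-\infty$. We prove that, for
$u,u'\in[u_-,u_+]$,
\begin{equation}\label{joint}
\Pi:=\PP(U^c\le u,\ U^r\le u')
=\exp\big(-\tfrac12\Lambda(u)-\tfrac14\erfc(u')+\Op(s^{-1/4})\big).
\end{equation}
The case $u=u'$ gives \eqref{poly}.

We first write $\Pi^2$ as a determinant. In the variable $z$, the number
$(\lambda/\eta)\{p_j,p_k\}/\sqrt{j!(j+v)!\,k!(k+v)!}$ equals
\[
\mathcal A_{jk}=\int_{\mathbb C}\phi_j(z)\phi_k(\bar z)\frac{\theta(z)}{\bar z-z}\,d^2z
+\iint_{\mathbb R^2}\sgn(x'-x)(\phi_j\vartheta)(x)(\phi_k\vartheta)(x')\,dx\,dx' .
\]
For every even $N$, the inverse of $(\mathcal A_{jk})_{j,k<N}$ is $J_N$. Let
$I=I(u')$. Let $\mathcal C_{jk}$ be the first integral restricted to $A(u)$, let
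$\mathcal R_{jk}$ be the second restricted to $I^2$, and let
$q_k=\int_I\phi_k\vartheta$. Matrices and vectors are indexed by $0,\dots,n-1$, and
$e_k$ denotes a coordinate vector. Excluding non-real points from $A(u)$ and real
points from $I$ replaces $\mathcal A$ by
\[
\mathcal A-\mathcal C-\mathcal R-(mq^t-qm^t).
\]
For odd $n$ it also replaces the border $m$ by $m-q$.

For even $n$, put $\tilde J=J_n$ and $\tilde m=m$. Lemma \ref{weights}(2) gives
$\tilde J\tilde m=(\ell a_{n-1}m_{n-2}/a)\,e_{n-1}$.

For odd $n$, the kernel of $J_n$ is one-dimensional, and it is spanned by $m$ by
Lemma \ref{weights}(2). It also contains the nonzero vector
$(\mathcal A_{jn})_{j<n}$, since $J_{n+1}$ inverts $(\mathcal A_{jk})_{j,k\le n}$.
The bordered matrix is therefore $J_{n+1}^{-1}$ with its last row and column
rescaled. So its inverse $\tilde J$ has upper left block $J_n$, and the last column
of $\tilde J$ is a multiple of $e_{n-1}$, necessarily $-e_{n-1}/m_{n-1}$. Next,
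$mq^t-qm^t=(m-q)q^t-q(m-q)^t$, so this term is removed by row and column operations
with the border $m-q$. The change of border itself amounts to subtracting
$\tilde mq^t-q\tilde m^t$ with $\tilde m=-e_n$. Here $\mathcal C,\mathcal R,q$ are
extended by zero.

For both parities we have obtained
\begin{equation}\label{Pi}
\Pi^2=\det(1-\tilde J\mathcal E),\qquad
\mathcal E=\mathcal C+\mathcal R+\tilde mq^t-q\tilde m^t,\qquad
\tilde J\tilde m=\varsigma e_{n-1},
\end{equation}
with $\varsigma=\sqrt\ell\,(1+O(1/n))$. To identify the kernel, put
$Z_k=a_k(\phi_k(z)\phi_{k-1}(z')-\phi_{k-1}(z)\phi_k(z'))$ and $Z_0=0$. By
\eqref{rec}, $Z_{k+1}=(w-w')\phi_k(z)\phi_k(z')+\tau^2Z_k$. Hence
\begin{equation}\label{CD}
\sum_{j,k<n}\phi_k(z)(J_n)_{kj}\phi_j(z')=\frac\eta\lambda\sum_{k=1}^{n-1}Z_k
=(z-z')S_1(z,z').
\end{equation}

We compute the trace in \eqref{Pi}. By \eqref{CD} and Lemmas
\ref{weights}--\ref{ints},
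\begin{align*}
\Tr\tilde J\mathcal C&=\int_{A(u)}\theta(z)S_1(z,\bar z)\,d^2z=\Lambda(u)+\Op(s^{-1/4}),\\
\Tr\tilde J\mathcal R&=\iint_{I^2}|x-x'|S_1(x,x')\vartheta(x)\vartheta(x')\,dx\,dx'
\prec s^{-1/4}.
\end{align*}
The left endpoint of $I$ is $u'+\lambda u'^2/(4b)$. On $B\cap\mathbb R$ we have
$h=x+\Op(s^{-1/2})$ and $\varpi_x=0$. So Lemmas \ref{wave} and \ref{weights} give
\[
\Tr\tilde J(\tilde mq^t-q\tilde m^t)=2\varsigma q_{n-1}
=\frac1{\sqrt\pi}\int_{u'}^\infty e^{-x^2}dx+\Op(s^{-1/2}).
\]
The main term here is $\frac12\erfc(u')$.

It remains to factor $\mathcal E$ so that \eqref{det} applies. Define a map $V$
into $L^2(A(u))\oplus L^2(I)\oplus\mathbb C\oplus\mathbb C$ by
\[
Ve_k=\Big(\sqrt{\theta/(2|y|)}\,\phi_k,\ x\vartheta\phi_k,\ q_k,\ \tilde m_k\Big),
\qquad k<n,
\]
and by $Ve_n=(0,0,0,-1)$ if $n$ is odd. Let $V^t$ be its transpose for the bilinear
pairing. Then $\mathcal E=V^tWV$, where $W$ is the direct sum of the map
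$f(z)\mapsto i\sgn(y)f(\bar z)$, the integral operator with kernel
$\sgn(x'-x)/(xx')$, and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.
Since $I\subset(1,\infty)$, we have $\|W\|\le1$. Thus $\Pi^2=\det(1-T)$ with
$T=WV\tilde JV^t$, $\Tr T=\Tr\tilde J\mathcal E$ and $\|T\|_2\le\|V\tilde JV^t\|_2$.

We bound the blocks of $V\tilde JV^t$ with Lemma \ref{ints}(1), using
$\theta/|y|\lesssim1/\jb y$ and $|z-z'|\lesssim hh'\jb{y-y'}$.
\begin{itemize}
\item[-] Since $\jb{y-y'}^2\lesssim\jb{y+y'}^2+\jb y\jb{y'}$, the block on
$L^2(A(u))$ has squared norm
\[
\prec\iint_{A(u)^2}(hg\,h'g')^2\Big(\frac1{\jb y\jb{y'}}+\frac1{\jb{y+y'}^2}\Big)
\prec s^{-1/4}.
\]
\item[-] If $z$ or $z'$ is real, then \eqref{CD} is $\Op(hg\,h'g')$. So the other
blocks among the first three components have squared norm $\Op(s^{-1/2})$.
\item[-] The blocks involving the fourth component are formed from
$V\tilde J\tilde m=\varsigma Ve_{n-1}$, whose last entry is
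$\tilde m^t\tilde J\tilde m=0$. As $\varsigma\phi_{n-1}\lesssim g$ by \eqref{env},
they have squared norm $\Op(s^{-1/4})$.
\end{itemize}
Hence $\|T\|_2^2\prec s^{-1/4}$, and \eqref{det} gives \eqref{joint}. \qed

\begin{rmk}
Where $\Lambda(u)\asymp1$, Lemma \ref{ints}(3) shows that the Hilbert--Schmidt norm
for $\beta=2$ has order $s^{-1/8}L^{3/8}$. This is larger than the bound stated in
\cite[Lemma 2.7]{MM1}, which we do not use. The discrepancy does not affect the main
theorem of \cite{MM1}, for which any negative power of $n$ suffices.
\end{rmk}

\subsection{Proof of Theorem \ref{gumbel}}
Let $\mathsf G(t)=e^{-e^{-t}}$ and $H(u)=-\log(\Lambda(u)/d_\beta)$. By Theorem
\ref{main} and \eqref{ends},
\[
\PP(U_n\le u)=\mathsf G(H(u))+\Op(s^{-1/8})
\]
uniformly on $\mathbb R$. The function $H$ is increasing, and by \eqref{Lam}
\begin{equation}\label{Hexp}
H(u)=2u^2+\tfrac52\log u+\log(16\pi d_\beta)-\tfrac14L+\frac{35}{32u^2}+O(u^{-4}).
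\end{equation}

Put $c_n=\frac54\log L+\log(2^{1/4}\pi d_\beta)$. The event $X_n\le t$ corresponds to
$u=\sqrt{L/8}\,(1+2(t-c_n)/L)$. For $|t|\le2\log L$, \eqref{Hexp} gives
\[
H(u)=t+\frac{(t-c_n)^2}L+O\Big(\frac{\log L}L\Big).
\]
The functions $\mathsf G''$ and $(1+t^2)\mathsf G'(t)$ are bounded. So on this range
\[
\PP(X_n\le t)-\mathsf G(t)=\frac{c_n^2}L\,\mathsf G'(t)+O\Big(\frac{\log L}L\Big).
\]
Outside the range, the difference is $O(L^{-2})$ by monotonicity. Since
$\max\mathsf G'=1/e$, this proves \eqref{BE}.

For \eqref{best}, let $u_*$ solve $H(u_*)=0$. Then $8u_*^2=L+O(\log L)$. Let
$\mathsf G_n$ be the distribution function of $(4u_*+5/(2u_*))(U_n-u_*)$. For
$|t|\le2\log L$, \eqref{Hexp} gives
\[
H\Big(u_*+\frac t{4u_*+5/(2u_*)}\Big)=t+\frac{t^2}L+o(1/L).
\]
Treating the tails as before, we get
$\mathsf G_n(t)=\mathsf G(t)+t^2\mathsf G'(t)/L+o(1/L)$ uniformly on $\mathbb R$.

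The left side of \eqref{best} is the infimum of
$\sup_t|\mathsf G_n(t)-\mathsf G(t+pt+q)|$ over $p>-1$ and $q\in\mathbb R$. It is
$O(1/L)$, as $p=q=0$ shows. Evaluating at $t=0$ and $t=1$, we see that only
$p,q=O(1/L)$ can compete. For these,
\[
\mathsf G(t+pt+q)=\mathsf G(t)+(pt+q)\mathsf G'(t)+O(L^{-2})
\]
uniformly in $t$, and \eqref{best} follows. The minimum defining $\kappa$ is attained
and positive, since $t^2\mathsf G'$ is not in the span of $\mathsf G'$ and
$t\mathsf G'$. \qed

\subsection{Proof of Theorem \ref{real}}
By Theorem \ref{main}, $\PP(U_n\notin(u_-,u_+])\prec s^{-1/4}$. On the complementary
event, the maximum is attained at a real eigenvalue exactly when $U^r\ge U^c$. Divide
$(u_-,u_+]$ into equal intervals $(u_i,u_{i+1}]$ of length $\asymp1/L$. By
\eqref{joint} and \eqref{ends}, for $u\in[u_-,u_+]$,
\[
\PP(U^c\le u,\ u_i<U^r\le u_{i+1})
=e^{-\Lambda(u)/2}\int_{u_i}^{u_{i+1}}\frac{e^{-x^2}}{2\sqrt\pi}\,dx+\Op(s^{-1/4}).
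\]
Summing over $i$ with $u=u_i$ gives a lower bound for our probability. Summing with
$u=u_{i+1}$ gives an upper bound. The integrals over neighboring intervals have ratio
$1+o(1)$, and the last one is $O(1/s)$. After a shift of the index, both bounds
therefore equal
\[
(1+o(1))\int_{u_-}^{u_+}e^{-\Lambda(u)/2}\frac{e^{-u^2}}{2\sqrt\pi}\,du+\Op(s^{-1/4}).
\]
Substitute $r=\Lambda(u)/2$. By \eqref{Lam}, $dr/du\sim-4ur$ and
$e^{-u^2}\sim\sqrt{32\pi r}\,u^{5/4}s^{-1/8}$. The integral is thus asymptotic to
\[
\frac{s^{-1/8}}{\sqrt2}\int_{\Lambda(u_+)/2}^{\Lambda(u_-)/2}u(r)^{1/4}r^{-1/2}e^{-r}\,dr .
\]
The ratio $u(r)/\sqrt{L/8}$ is bounded, and it tends to $1$ for each fixed $r>0$.
Dominated convergence gives $\sqrt{\pi/2}\,(L/(8s))^{1/8}(1+o(1))$. \qed

\section{Proofs of Lemmas}

Direct differentiation in $k$ shows that
\begin{equation}\label{ak}
a_k'\ge1,\qquad \frac1{2k}\le\frac{a_k'}{a_k}\le\frac1k,\qquad
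-\frac1{2k}\le\frac{a_k''}{a_k'}\le0,\qquad b_n'=\frac\lambda{2\ell}.
\end{equation}
Together with \eqref{orders}, this gives
\begin{equation}\label{slow}
\frac{a_k}a,\ \frac{a_k'}{a_n'},\ \frac{b_k'}{b_n'}=1+\Op(s^{-1/2})
\qquad\text{if } k-n\prec\ell .
\end{equation}

We also need the Bessel function uniformly in its order. Let $\mu\ge0$, $\chi>0$ and
$\Delta=(\chi^2+\mu^2)^{1/2}$. In $2K_\mu(\chi)=\int_{\mathbb R}e^{\mu r-\chi\cosh r}dr$
put $r=r_0+t$, where $\chi\sinh r_0=\mu$. The exponent becomes
$\mu r_0-\Delta-\Xi(t)$, with
\begin{equation}\label{Xi}
\Xi(t)=\Delta(\cosh t-1)+\mu(\sinh t-t)\ge\Delta(e^{-|t|}-1+|t|).
\end{equation}
Also $\Xi(t)=\Delta t^2/2+O(\Delta|t|^3)$ for $|t|\le1$. Hence, for large $\Delta$,
\begin{equation}\label{bessel}
K_\mu(\chi)=\sqrt{\frac\pi{2\Delta}}\Big(\frac{\Delta+\mu}\chi\Big)^\mu e^{-\Delta}
\big(1+O(\Delta^{-1/2})\big).
\end{equation}
From now on $\Delta=(v^2+4|w|^2/\eta^2)^{1/2}$. Its value at $w=b$ is
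$\Delta_0=\lambda^2/\eta^2\ge n$.

\begin{proof}[\bf Proof of Lemma \ref{geo}]
By \eqref{jouk} and the concavity of $b_k$, we have $|w|\le b_\nu\le b+\lambda h$. On
$A(u)$ we also have $|w|\ge(\Re\sqrt w)^2>b+\lambda u$, so $h>u$. On $A$,
$|w|+\Re w=2(\Re\sqrt w)^2\ge2b$, which gives $|x|\le h$. Put
$d=b_\nu-\Re w\in[0,2\lambda h]$. The equation of $E_\nu$ reads
\begin{equation}\label{ell}
\lambda^2y^2=2R\,\frac{a_\nu}a\,d\,\Big(1-\frac d{2(1+\tau^2)a_\nu}\Big).
\end{equation}
Since $a_\nu/a\le\nu/n\lesssim1+h/\sqrt s$, we get $y^2\lesssim h\sqrt s+h^2$. This
proves (1).

On $B$, \eqref{slow} gives $d/\lambda=h-x+\Op(s^{-1/2})$, while \eqref{ell} gives
$d/\lambda=\lambda y^2/(2R)+\Op(s^{-1/2})$. Hence $h-\tilde h\prec s^{-1/2}$.

Whenever $x\prec1$ and $y\prec s^{1/4}$, we have $\Re z^3\prec\sqrt s$ and
$z^4\prec s$. Taylor expansion of the square root then yields
\[
\frac{2b}\lambda\big(\Re\sqrt{w/b}-1\big)=x+\frac{\lambda y^2}{4b}+\Op(s^{-1/2})
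=\tilde h-\frac{y^2}{2\sqrt s}+\Op(s^{-1/2}).
\]
This proves the second inclusion in (2). It also shows that the connected set
$D(u+\varepsilon)\cap\{\tilde h\le L/2\}$ lies in $A(u)$. That set contains the real
point $w=b_{n+\ell L/2}$, where $h=L/4$. It contains no point with $h=L$, since there
$\tilde h\ge L-\varepsilon$. So it lies in $B$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{wave}]
Fix $z\in A$. For real $0<k\le\nu$, let $\zeta_k$ be the solution of \eqref{jouk} with
$|\zeta_k|\ge1$, and put $\xi_k=\tau/\zeta_k$.

\emph{Step 1: dependence on the degree.} Differentiating \eqref{jouk} gives
\begin{equation}\label{G}
\begin{aligned}
G_k:=-\partial_k\log\zeta_k&=\frac{2\xi_k+a_k'(1+\xi_k^2)}{a_k(1-\xi_k^2)}\\
&=\frac{a_k'+1}{2a_k}\,\frac{1+\xi_k}{1-\xi_k}+\frac{a_k'-1}{2a_k}\,\frac{1-\xi_k}{1+\xi_k}.
\end{aligned}
\end{equation}
Both terms have nonnegative real part, and the first gives
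$\Re G_k\ge\eta/(4k|1-\xi_k|^2)$. Now let $n\le k\le\nu$. We have
\[
a_k\zeta_k(1-\xi_k)^2=w-b_k+(1-\tau)^2a_k,
\]
and $|w-b_k|\lesssim\lambda(\sqrt s+h)$ by Lemma \ref{geo}. So \eqref{orders} gives
$|1-\xi_k|^2\lesssim\eta^2(1+h/\sqrt s)$. Using also $|1-\xi_k|\le2$, we get
$k|1-\xi_k|^2\le n|1-\xi_k|^2+8\ell h\lesssim n\eta^2(1+h/\sqrt s)$. Thus
\begin{equation}\label{Glow}
\Re G_k\gtrsim\frac1{\ell^2(1+h/\sqrt s)},\qquad n\le k\le\nu .
\end{equation}

\emph{Step 2: local expansions.} Let $z\in B$ and $n-\ell L^2\le k\le\nu$. Then
\[
a_k(\zeta_k-1)(1-\tau^2/\zeta_k)=w-b_k=\lambda(iy+\Op(1)).
\]
Since $|1-\tau^2/\zeta_k|\ge\eta$, we first get
$\zeta_k-1\prec s^{1/4}/\ell\asymp\eta s^{-1/4}$. Then
$1-\tau^2/\zeta_k=\eta(1+\Op(s^{-1/4}))$, and so
$\zeta_k=1+iy/\ell+\Op(1/\ell)$. Insert this in \eqref{G}, and use \eqref{slow} and
$b_n'/(a\eta)=1/(2\ell^2)$. The result is
\begin{equation}\label{Gloc}
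\frac{1-\xi_k^2}\eta=1+i\delta_1+\Op(s^{-1/2}),\qquad
2\ell^2G_k=1+i\delta_2+\Op(s^{-1/2}).
\end{equation}
Here $\delta_1=2\tau^2y/(\ell\eta)$ and
$\delta_2=-\delta_1-2(\tau+\tau^2a_n')y/(\ell b_n')$. Both are real, independent of
$k$, and $\Op(s^{-1/4})$. Taking imaginary parts in \eqref{jouk} gives
$\lambda y=a(|\zeta_n|-\tau^2/|\zeta_n|)\sin\arg\zeta_n$. As
$|\zeta_n|=1+\Op(1/\ell)$, it follows that
\begin{equation}\label{arg}
\ell\arg\zeta_n=y+\Op(s^{-1/4}).
\end{equation}

\emph{Step 3: the polynomial.} Return to general $z\in A$. The function
$wr+(k+v)\log(1-\tau r)-k\log r$ has the critical point $r_k=k/(a_k\zeta_k+\tau k)$.
Let $\psi_k$ be its value there. With $q=k\xi_k/a_k$ we have $|q|\le1$,
$wr_k=k+(k+v)q$ and $(k+v)q^2=k\xi_k^2$. For an integer $k\ge1$, Cauchy's formula on
the circle $r=r_ke^{i\alpha}$ gives $p_k(w)=k!\,e^{\psi_k}\mathcal I_k$, where
\[
\mathcal I_k=\frac1{2\pi}\int_{-\pi}^\pi
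e^{k(d-i\alpha)}\big((1-qd)e^{qd}\big)^{k+v}\,\mathrm d\alpha,\qquad d=e^{i\alpha}-1 .
\]
For every complex $p$ we have $|1-p|^2\le e^{-2\Re p+|p|^2}$, that is,
$|(1-p)e^p|\le e^{|p|^2/2}$. Since $\Re d=-|d|^2/2$, the integrand has modulus at most
$e^{-k\eta|d|^2/2}$. For $|\alpha|\le1/2$ its logarithm is
$-k(1-\xi_k^2)\alpha^2/2+O(k|\alpha|^3)$, and $\Re(1-\xi_k^2)\ge\eta$. So the integrand
differs from this Gaussian by $O(k|\alpha|^3e^{-ck\eta\alpha^2})$ for all $\alpha$.
Consequently
\begin{equation}\label{Ik}
\sqrt{k\eta}\,|\mathcal I_k|\lesssim1,\qquad
\sqrt{2\pi k\eta}\,\mathcal I_k=\Big(\frac\eta{1-\xi_k^2}\Big)^{1/2}
+O\big((k\eta^3)^{-1/2}\big).
\end{equation}

\emph{Step 4: the weight.} By \eqref{bessel},
\[
\omega=\frac1\eta\sqrt{\frac2{\pi\Delta}}\,e^{-\mathcal V}(1+O(\Delta^{-1/2})),\qquad
\mathcal V=\Delta-\frac{2\tau\Re w}\eta-v\log\frac{\eta(\Delta+v)}2 .
\]
Put $\Theta_k=\psi_k+\frac12\big(k\log k-(k+v)\log(k+v)+v-\mathcal V\big)$. Stirling's
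formula gives, for integers $1\le k\le n$,
\begin{equation}\label{phi}
\sqrt\ell\,\phi_k=\Big(\frac a{\pi\sqrt{2\pi}\,a_k}\Big)^{1/2}
\Big(\frac{\Delta_0}\Delta\Big)^{1/4}\sqrt{2\pi k\eta}\,\mathcal I_k\;
e^{\Theta_k+O(1/k+\Delta^{-1/2})}.
\end{equation}
Because $r_k$ is critical,
$\partial_k\psi_k=\log((1-\tau r_k)/r_k)=\log(a_k\zeta_k/k)$. Therefore
\begin{equation}\label{dTheta}
\partial_k\Theta_k=\log\zeta_k,\qquad \partial_k^2\Theta_k=-G_k .
\end{equation}
The logarithms are chosen continuously in $k$, with $\log\zeta_n$ principal. The choice
does not affect $e^{\Theta_k}$ at integers.

We claim that $\Re\Theta_\nu=0$. Take $k=\nu$, so that $\zeta=\zeta_\nu$ has modulus
one. Then $w=\xi_+\xi_-$, where $\xi_+=\sqrt{k+v}\,\zeta+\tau\sqrt k$ and
$\xi_-=\sqrt k+\tau\sqrt{k+v}/\zeta$. We have $|\xi_+|^2-|\xi_-|^2=\eta v$, and hence
$\eta\Delta=|\xi_+|^2+|\xi_-|^2$. Using $r_k=\sqrt k/\xi_+$, we find
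\begin{align*}
\mathcal V&=2k+v+2\tau a_k\Re\zeta-v\log|\xi_+|^2,\\
2\Re\psi_k&=2k+2\tau a_k\Re\zeta+(k+v)\log(k+v)-k\log k-v\log|\xi_+|^2 .
\end{align*}
This proves the claim. Since also $\log|\zeta_\nu|=0$, \eqref{dTheta} gives
\begin{equation}\label{ReTheta}
\Re\Theta_k=-\int_k^\nu(j-k)\,\Re G_j\,dj .
\end{equation}

\emph{Step 5: conclusion.} Let $1\le k\le n$. Restrict the integral \eqref{ReTheta} to
$[n,\nu]$, and use \eqref{Glow} and $h\ge1$. We obtain
\[
-\Re\Theta_k\gtrsim\frac{h^2+ht_k}{1+h/\sqrt s}\gtrsim\min(h^2,h\sqrt s)+t_k .
\]
The other factors in \eqref{phi} are $O(\sqrt{n/k})$, because $\Delta\ge\Delta_0$ on
$A$. Powers of $n/k$ are absorbed by decreasing $c$, since $t_k\gtrsim\sqrt n$ for
$k\le n/2$. For $k=0$, note that $|p_1(w)|\ge b-\tau(v+1)\ge a_1$, so
$|\phi_0|\le|\phi_1|$. This proves (1).

Let $z\in B$ and $0\le t_k\le L^2$. By \eqref{ReTheta}, \eqref{dTheta} and \eqref{Gloc},
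\begin{align*}
\Re\Theta_k&=-(h+t_k/2)^2+\Op(s^{-1/2}),\\
\Im\Theta_k&=\Im\Theta_n-t_k\,\ell\arg\zeta_n-\delta_2t_k^2/4+\Op(s^{-1/2}).
\end{align*}
The ratios $a/a_k$ and $\Delta_0/\Delta$ are $1+\Op(s^{-1/2})$, by \eqref{slow} and
Lemma \ref{geo}(1). By \eqref{Ik} and \eqref{Gloc},
$\sqrt{2\pi k\eta}\,\mathcal I_k=e^{-i\delta_1/2}+\Op(s^{-1/2})$. Now \eqref{phi} and
\eqref{arg} give the formula in (2). For real $z$, the numbers $\zeta_k$, $r_k$ and
$1-\tau r_k$ are positive and $\delta_1=\delta_2=0$, so we may take $\varpi_z=0$. For
$y<0$ we may take $\varpi_z=-\varpi_{\bar z}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{weights}]
Put $\chi=2|w|/\eta$ and $Y=|\Im w|/\eta=\sqrt{\Delta_0}\,|y|$. In the definition of
$\omega_c$ insert
\begin{align*}
K_{v/2}(t\chi^2/2)&=\int_{\mathbb R}e^{vr-(t\chi^2/2)\cosh2r}\,dr,\\
\erfc(2\sqrt t\,Y)&=2\sqrt{\frac t\pi}\,e^{-4tY^2}
\int_0^\infty\frac{e^{-tp^2}p\,dp}{\sqrt{p^2+4Y^2}} .
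\end{align*}
With $M=\chi\cosh r$ and $N=(M^2+p^2)^{1/2}$, the integral over $t$ is
$\int_0^\infty t^{-1/2}e^{-tN^2-1/(4t)}dt=\sqrt\pi\,e^{-N}/N$. Changing the variable $p$
to $\mathsf e=N-M$, we arrive at
\[
\theta=\mathbb E\Big[\Big(1+\frac{\mathsf e(\mathsf e+2M)}{4\Delta_0y^2}\Big)^{-1/2}\Big].
\]
Here $\mathsf e$ is a standard exponential variable, and $r$ is independent of it with
density $e^{vr-\chi\cosh r}/(2K_v(\chi))$. In particular $0\le\theta\le1$.

Write $r=r_0+t$ as in \eqref{Xi}. Then $M=\Delta\cosh t+v\sinh t$ lies between
$\Delta e^{-|t|}$ and $\Delta e^{|t|}$, and $\mathbb Ee^{|t|}\lesssim1$ by \eqref{Xi}.
Hence
\[
\theta\lesssim|y|\sqrt{\Delta_0}\;\mathbb E(\mathsf eM)^{-1/2}
\lesssim|y|\sqrt{\frac{\Delta_0}\Delta},\qquad
1-\theta\lesssim\frac{1+\mathbb EM}{\Delta_0y^2}\lesssim\frac\Delta{\Delta_0y^2}.
\]
Applying \eqref{bessel} to $K_{v/2}(\chi/2)$ and $K_v(\chi)$ gives
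$\vartheta^2=(\pi\Delta_0/(8\Delta))^{1/2}(1+O(\Delta^{-1/2}))$. Since
$\Delta\ge\Delta_0$ on $A$ and $\Delta/\Delta_0=1+\Op(s^{-1/2})$ on $B$, part (1)
follows.

For (2), the classical Laplace transform of $|x|^{v/2}K_{v/2}(|x|)$ gives, for small $r$,
\[
\int_{\mathbb R}e^{rw}\omega_r(w)\,dw=\mu_0(1-2\tau r-\eta r^2)^{-(v+1)/2},\qquad
\mu_0=2^{(v-1)/2}\Gamma\Big(\frac{v+1}2\Big).
\]
The Laguerre generating function is
$\sum_kp_k(w)t^k/k!=(1+\tau t)^{-v-1}e^{wt/(1+\tau t)}$. So the numbers
$\mu_k=\int p_k\omega_r$ satisfy
\[
\sum_k\mu_k\frac{t^k}{k!}=\mu_0(1-t^2)^{-(v+1)/2}.
\]
Thus $\mu_k=0$ for odd $k$, and $\mu_{k+1}=a_k^2\mu_{k-1}$. For even $k$ we have
$\mu_k>0$, and the duplication formula gives
\[
\frac{\mu_k^2}{k!\,(k+v)!}
=\frac{\Gamma(\frac{k+1}2)\Gamma(\frac{k+v+1}2)}{2\,\Gamma(\frac k2+1)\Gamma(\frac{k+v}2+1)}
=\frac{1+O(1/k)}{a_k}.
\]
Since $m_k=\mu_k\big(\lambda/(\eta\,k!\,(k+v)!)\big)^{1/2}$, part (2) follows.
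\end{proof}

\end{document}
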